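# Multiscale support vector regression and interpolation with Gaussian kernels on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiscale approximation with Gaussian kernels for quasi-uniform data on a bounded Lipschitz domain. The mesh size $h$ decreases by a factor $\mu$ per level, and the kernel width is $\nu h$ with a fixed, sufficiently large $\nu$. We prove the optimal order $h^\beta$ in $L^p$ for targets of smoothness $d/p<\beta<c\nu^2/\log(1/\mu)$, and stability under bounded noise. For interpolation and hard-margin support vector regression (SVR), this holds on scattered sites if $\mu$ is small, and on tensor-product grids in a box for every $\mu$. With suitable regularization it holds on scattered sites for every $\mu$: for SVR if $p=\infty$, and for least squares if $1\le p\le\infty$. For small $\mu$ and a sufficiently fine first level, the upper limit on $\beta$ is sharp up to the constant $c$.

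**Keywords:** multiscale analysis; support vector regression; Gaussian radial basis functions; saturation

**AMS Subject Classifications:** 65D12; 41A25; 46E35

## 1. Introduction

Multiscale approximation by radial basis functions (RBFs) fits the data on a coarse set with a wide kernel, and then corrects the residual on finer sets with narrower kernels [2]. The kernel width is proportional to the mesh size, so the condition numbers do not grow with the level. Convergence was proved by Le Gia, Sloan and Wendland on spheres [3] and by Wendland on bounded domains [4]. Xu, Lu and Zhong [1] carried the analysis over to support vector regression (SVR).

From their estimates and experiments with oversmoothing kernels, the authors of [1] concluded that convergence is governed by the regularity of the target rather than that of the kernel. If so, a single infinitely smooth kernel should serve for targets of any prescribed regularity. Their theorem does not reach this case. For a kernel of $H^\tau$ and a target in $H^\beta$, its contraction constant contains the factor $\nu^{2(\tau-\beta)}$, where $\nu$ is the ratio of kernel width to mesh size. The recent theory, which treats Matérn kernels, further error norms and adaptivity [5–7], also works with kernels of Sobolev spaces.

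The natural infinitely smooth kernel is the Gaussian. It is used in hierarchical SVR [8] and in multilevel sparse kernel interpolation [9]. The closest convergence results that we know are those of Hubbert and Levesley [10,11], which concern Gaussian convolution and quasi-interpolation of periodic functions. For Gaussians of fixed width there are single-level estimates [12–14], but the condition numbers are then unbounded. To our knowledge, no convergence rate has been proved for multiscale Gaussian interpolation or SVR with fixed $\nu$ on a bounded domain.

There are three obstacles. A single level does not converge, but stalls at a saturation error [15]. Gaussian interpolation suffers from the Runge phenomenon near the boundary [16]. Finally, the proofs in [1,4] re-extend the residual from the domain at every level, which is impossible in a space of entire functions.

We prove that, for large fixed $\nu$ and exact data, the approximation $f_n$ nevertheless satisfies
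$$\|f^*-f_n\|_{L^p(\Omega)}\le C\,h_n^{\beta}\,\|f^*\|_{B^\beta_{p,\infty}(\Omega)},\qquad \frac dp<\beta<\frac{c\,\nu^2}{\log(1/\mu)},$$
where $\mu=h_{k+1}/h_k$, in each of the following cases.

| Case | Method on each level | Quasi-uniform sites | $\mu$ | $p$ |
|---|---|---|---|---|
| (i) | interpolation or hard-margin SVR | scattered | $\mu\le\mu_0$ | $[1,\infty]$ |
| (ii) | interpolation or hard-margin SVR | tensor-product grids in a box | any | $[1,\infty]$ |
| (iii) | suitably regularized SVR | scattered | any | $\infty$ |
| (iv) | suitably regularized least squares | scattered | any | $[1,\infty]$ |

In contrast to [1,4], nothing is lost in the exponent, and the kernel sets no limit on the order that can be reached by increasing $\nu$. Case (ii) includes dyadic refinement of arbitrary quasi-uniform points in an interval. The constant $C$ depends on $\nu$ and may be very large. We leave open case (i) for all $\mu$, and case (iii) for $p<\infty$.

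The main idea is to keep the analytic continuation of the residual, and to measure it with a weight that permits growth away from the domain. A residual that is small at the sites is small in a complex neighbourhood of the domain. Outside that neighbourhood, passing to the next scale reduces the weight. Together these two effects give a contraction by $e^{-c\nu^2}$.

Section 2 describes the algorithm and proves estimates on a single level. The contraction is established in Section 3. Section 4 derives the error estimates for rough functions and noisy data. Section 5 shows that the factor $e^{-c\nu^2}$ has the right form when $\mu$ is small.

## 2. Preliminaries and algorithm

### 2.1. *The Gaussian RBF and its RKHS*

Let $\Phi(x)=e^{-|x|^2/2}$. Points of $\mathbb C^d$ are written $z=x+iy$, and $B(\xi,\rho)$ is an open ball in $\mathbb R^d$. Entire functions are taken to be real on $\mathbb R^d$. The reproducing kernel Hilbert space (RKHS) $\mathcal N_\Phi$ consists of the entire functions for which the following norm is finite [17]:
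$$\|u\|_\Phi^2=\pi^{-d}\int_{\mathbb C^d}|u(z)|^2e^{-2|y|^2}\,dx\,dy,\qquad\text{and}\qquad |u(z)|\le e^{|y|^2}\|u\|_\Phi .\tag{1}$$
For a finite set $X=\{x_j\}$, let $K=(\Phi(x_i-x_j))_{i,j}$, and let $I_X$ denote interpolation from the span of the $\Phi(\cdot-x_j)$. On $\mathcal N_\Phi$, the operator $I_X$ is an orthogonal projection.

### 2.2. *Multiscale SVR approximation algorithm*

**Assumption 2.1.**

- **A1** $\Omega\subset\mathbb R^d$ is the closure of a bounded Lipschitz domain.
- **A2** $h_k=\mu^{k-1}h_1$ with $0<\mu<1$. Every point of $\Omega$ is within distance $h_k$ of $X_k\subset\Omega$, and distinct points of $X_k$ are at least $h_k/C_X$ apart. The sets need not be nested.
- **A3** $\Phi_k=\Phi(\cdot/\eta_k)$ with $\eta_k=\nu h_k$, and $W_k=\operatorname{span}\{\Phi_k(\cdot-x):x\in X_k\}$.

By A1 there are $r_0,c_\Omega>0$ such that every ball $B(\xi,\rho)$ with $\xi\in\Omega$ and $\rho\le r_0$ contains a cube $Q\subset\Omega$ of side $c_\Omega\rho$. We call level $k$ *fine* if $\nu^4\eta_k\le r_0$. All but finitely many levels are fine.

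The observations satisfy $\|g^\delta-f^*\|_{\ell^\infty(X_k)}\le\delta_k$.

**Algorithm 1.** Set $f_0=0$. For $k=1,\dots,n$:

1. Form the residual $e_{k-1}=g^\delta-f_{k-1}$ on $X_k$.
2. Determine $s_k\in W_k$ from $e_{k-1}$ by a fixed one of the rules below.
3. Set $f_k=f_{k-1}+s_k$.

With $|t|_\epsilon=\max(|t|-\epsilon,0)$, the SVR problem on level $k$ is
$$\min_{s\in\mathcal N_{\Phi_k}}\ \sum_{x\in X_k}|e_{k-1}(x)-s(x)|_{\epsilon_k}+\gamma_k\|s\|_{\Phi_k}^2 .\tag{2}$$
This is the problem of [1], with the factor $\eta_k^d\,\#X_k$ absorbed into $\gamma_k$. We consider three rules.

- **(H)** $s_k$ is any element of $W_k$ with $|e_{k-1}-s_k|\le\epsilon_k$ on $X_k$. This covers interpolation and hard-margin SVR. As shown after Lemma 2.2, it also covers (2) with small $\gamma_k$.
- **(S)** $s_k$ solves (2) with $\gamma_k=\lambda/\|e_{k-1}\|_{\ell^\infty(X_k)}$. If the residual vanishes, then $s_k=0$.
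- **(L)** $s_k$ minimizes $\sum_{X_k}|e_{k-1}-s|^2+\lambda\|s\|_{\Phi_k}^2$. Here we put $\epsilon_k=0$.

The number $\lambda>0$ will depend neither on the level nor on the target.

Throughout, $\nu$ is sufficiently large. Positive constants $c,C$ may depend on $d,\Omega,C_X,\mu$, but not on $\nu$, $k$ or $p$. Constants $C_\nu$ may also depend on $\nu$. We write $F\lesssim G$ for $F\le C\nu^CG$. Such polynomial factors will be absorbed by exponential ones.

### 2.3. *Estimates on a single level*

Rescale so that $\eta_k=1$, and write $X=X_k$. The fill distance is then at most $1/\nu$, and the separation is at least $1/(C_X\nu)$. The constants in Lemmas 2.2 and 2.3 and in (5) and (6) do not depend on $\mu$.

Let $S$ denote one of three maps acting on data $g:X\to\mathbb R$: the map $I_X$, the minimizer of $\sum_X|g-s|+\gamma\|s\|_\Phi^2$ for a fixed $\gamma>0$, or the minimizer of $\sum_X|g-s|^2+\lambda\|s\|_\Phi^2$. Under each rule,
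$$s_k=Sg'\quad\text{for some }g'\text{ with }|g'-e_{k-1}|\le\epsilon_k\text{ on }X.\tag{3}$$
For (H), take $g'=s_k|_X$. For (2), subtract from $e_{k-1}$ the truncation of $e_{k-1}-s_k$ to $[-\epsilon_k,\epsilon_k]$. Then $|g'-s|\ge|e_{k-1}-s|_{\epsilon_k}$ for every $s$, with equality for $s=s_k$, which gives (3).

The first lemma shows that $S$ is local, even when it is nonlinear. The eigenvalue bound is classical [18], and the use of exponential weights follows Combes and Thomas [19].

**Lemma 2.2.** *There is a constant $C_0\ge1$ such that, with $\Lambda=e^{C_0\nu^2}$, we have $\|K^{-1}\|_2\le\Lambda$, and the coefficient vectors $\alpha,\tilde\alpha$ of $Sg,S\tilde g$ satisfy*
$$|\alpha_j-\tilde\alpha_j|\le\Lambda\sum_i e^{-|x_i-x_j|/(C_0\nu)}\,|g(x_i)-\tilde g(x_i)|.\tag{4}$$

*Proof.* For a vector $a$, put $\hat a(\omega)=\sum_ja_je^{i\omega\cdot x_j}$. Take a smooth $\varphi\ge0$ of integral one supported in the unit ball, and let $\psi(x)=\int\varphi(\omega)e^{i\omega\cdot x}d\omega$. Let $T=C_1\nu$ with $C_1\ge2$ large. Since $\psi$ decays rapidly, diagonal dominance gives
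$$\int\varphi(\omega)|\hat a(T\omega)|^2d\omega=\sum_{j,l}a_j\bar a_l\,\psi(T(x_j-x_l))\ge\tfrac12|a|^2$$
for complex $a$. After modulating $a$, we obtain for large $\nu$
$$\int_{B(\omega_0,T)}|\hat a(\omega)|^2d\omega\ge|a|^2\qquad\text{for every }\omega_0\in\mathbb R^d.\tag{5}$$

For real $a$ and $b\in\mathbb R^d$ with $|b|\le1/(2T)$,
$$\sum_{j,l}a_ja_l\,e^{b\cdot(x_j-x_l)}K_{jl}=\frac{e^{|b|^2/2}}{(2\pi)^{d/2}}\int e^{-|\omega|^2/2}\cos(b\cdot\omega)\,|\hat a(\omega)|^2d\omega .$$
On $|\omega|\le2T$ the cosine is at least $1/2$, so by (5) this region contributes at least $\frac12e^{-T^2/2}|a|^2$ to the integral. The remaining part is bounded in modulus by
$$e^{-T^2}\int e^{-|\omega|^2/4}|\hat a|^2d\omega\le C\nu^de^{-T^2}|a|^2,$$
because the matrix $(e^{-|x_j-x_l|^2})$ has row sums at most $C\nu^d$. The quadratic form is therefore at least $\Lambda^{-1}|a|^2$, with $C_0=C_1^2$. The case $b=0$ bounds $K^{-1}$.

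For interpolation, the residual $g-K\alpha$ is zero. For the other two maps, the optimality conditions are $2\gamma\alpha_j\in\partial|\cdot|\big((g-K\alpha)_j\big)$ and $\lambda\alpha_j=(g-K\alpha)_j$. In all three cases, the differences $\Delta\alpha=\alpha-\tilde\alpha$ and $\Delta g=g-\tilde g$ thus satisfy
$$\Delta\alpha_j\,(\Delta g-K\Delta\alpha)_j\ge0\quad\text{for each }j.$$
Multiply by $e^{2b\cdot x_j}$, sum over $j$, and apply the lower bound to $a_j=e^{b\cdot x_j}\Delta\alpha_j$. This gives $|a|\le\Lambda\,|(e^{b\cdot x_i}\Delta g_i)_i|$. If $\Delta g$ is supported at one site $x_i$, then (4) follows by taking $b$ of length $1/(2T)$ in the direction of $x_j-x_i$. In general, change the data one site at a time. □

Since $S0=0$, the lemma gives $|\alpha_j|\lesssim\Lambda\|g\|_{\ell^\infty}$. Consequently, **the solution of (2) obeys rule (H) whenever $\gamma_k\|e_{k-1}\|_{\ell^\infty(X_k)}\le\Lambda^{-2}$.** Indeed, if $\|e_{k-1}\|_{\ell^\infty}\le\epsilon_k$, then $s_k=0$. Otherwise $\|g'\|_{\ell^\infty}\le2\|e_{k-1}\|_{\ell^\infty}$ in (3). The coefficients of $I_Xg'$ then satisfy $2\gamma_k|\alpha_j|\le1$, so $I_Xg'$ is the minimizer.

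Next we need two facts about a polynomial $P$ of degree less than $N$. If $Q\subset B(\xi,\rho)$ is a cube of side $c_\Omega\rho$, expansion in tensor-product Legendre polynomials gives
$$\sup_{z\in\mathbb C^d,\ |z-\xi|\le\rho}|P(z)|\le C^N\Big(|Q|^{-1}\int_Q|P|^2\Big)^{1/2}.\tag{6}$$
The second fact is due to Madych and Nelson [12, Lemma 1]. There is a constant $a_d$ such that, if $Q$ is divided into $l^d$ equal subcubes with $l\ge a_dN$ and $Y$ contains a point from each of them, then $\sup_Q|P|\le e^{2da_dN}\sup_Y|P|$.

**Lemma 2.3.** *Let $X$ be the set of sites of a fine level and $\xi\in\Omega$, or let $X=\mathbb R^d$ and $\xi\in\mathbb R^d$. For each $\theta\in(0,\frac12]$ there are $c(\theta)\in(0,1]$ and $r(\theta)$ with the following property. If $r(\theta)\le r\le c(\theta)\nu$ and $u$ is entire with $|u(z)|\le Ue^{2|z-\xi|^2}$, then*
$$|u(z)|\le e^{\theta r^2}\Big(e^{-r^2}U+\sup_{X\cap B(\xi,r)}|u|\Big)\qquad\text{for }|z-\xi|\le c(\theta)r .$$

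*Proof.* Let $\rho\le r$. If $N\le c\rho\nu$, each of the subcubes above meets $X$. Hence polynomials of degree less than $N$ satisfy
$$\sup_{|z-\xi|\le\rho}|P|\le C_P^N\sup_{X\cap B(\xi,\rho)}|P|$$
with a constant $C_P\ge2$. Let $P$ be the Taylor polynomial of $u$ at $\xi$ of degree $N-1$. If $\rho\le\sqrt N/2$, Cauchy's estimate on discs of radius $\sqrt N$ gives $|u-P|\le2U(e^2\rho/\sqrt N)^N$ for $|z-\xi|\le\rho$. On that complex ball, therefore,
$$|u(z)|\le C_P^N\sup_{X\cap B(\xi,\rho)}|u|+4U\big(C_Pe^2\rho/\sqrt N\big)^N.$$
Take $N=\lfloor\theta r^2/\log C_P\rfloor$ and $\rho=c'r$. If $c'=c'(\theta)$ is small and $r$ is large, the last term is at most $e^{-r^2}U$. The condition $N\le c\rho\nu$ holds when $r/\nu$ is small enough. □

We write $c_1=c(\frac12)$. The case $X=\mathbb R^d$, with $r=\min(b,c_1)\nu$, has the following consequence.

$(*)$ For each $b>0$ there is $b'>0$ such that, if $\|u\|_\Phi\le1$ and $|u|\le e^{-b\nu^2}$ on $B(\xi,b\nu)$, then $|u(z)|\le e^{-b'\nu^2}$ for $|z-\xi|\le b'\nu$.

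On tensor-product grids, interpolation is much more local than Lemma 2.2 indicates. The next lemma is needed only in case (ii).

**Lemma 2.4.** *Let $\Omega$ be a box, and let $X$ be a Cartesian product of univariate sets on a fine level. For $\kappa,\vartheta>0$ there is $c_2=c_2(\kappa,\vartheta)>0$ such that the following holds for large $\nu$. If $w\in\mathbb R^d$ and $v$ is entire with $|v(z)|\le e^{|y|^2-\kappa|z-w|^2/4}$, then*
$$|I_Xv(z)|\le e^{(1+\kappa)|y|^2-c_2\nu^2}\qquad\text{whenever }|x-w|\ge\vartheta\nu .$$

*Proof.* Constants in this proof may depend on $\kappa$ and $\vartheta$. Put
$$H(x,x')=I_X[\Phi(\cdot-x')](x)=\sum_{i,j}\Phi(x-x_i)(K^{-1})_{ij}\Phi(x_j-x').$$
This kernel is symmetric, $\|H(\cdot,x')\|_\Phi\le1$, and $|H|\le1$ at real points. We claim that, for $d=1$ and real $x,x'$,
$$|H(x,x')|\le\Phi(x-x')+e^{-c\nu^2}.\tag{7}$$

If $x\in\Omega$, apply Lemma 2.3 to $\Phi(\cdot-x')-H(\cdot,x')$, which has norm at most one and vanishes on $X$. The case $x'\in\Omega$ is symmetric. If $x$ and $x'$ lie on opposite sides of $\Omega$, then $|x-x'|\ge c\nu^4$, and (4) gives $|H(x,x')|\lesssim\Lambda e^{-|x-x'|/(C_0\nu)}$.

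If they lie on the same side, we may assume that it is the left side. Consider the Gaussian matrix $T$ with increasing row nodes $x,x_1,x_2,\dots$ and increasing column nodes $x',x_1,x_2,\dots$. It is totally positive, so Hadamard's inequality for totally positive matrices [20] gives $0\le\det T\le\Phi(x-x')\det K$. Since $\det T=(\Phi(x-x')-H(x,x'))\det K$, we get $0\le H(x,x')\le\Phi(x-x')$. This proves (7).

In dimension $d$, the kernel $H$ is the product of the univariate kernels. Thus $|H(x,x')|\le e^{-c\nu^2}$ whenever $|x-x'|\ge\vartheta\nu/4$.

Now let $|x'-w|\ge\vartheta\nu/2$. By $(*)$, we have $|H(z,x')|\le e^{-c\nu^2}$ for $|z-w|\le c\nu$. By (1),
$$|I_Xv(x')|=|(v,H(\cdot,x'))_\Phi|\le\int_{\mathbb C^d}e^{-\kappa|z-w|^2/4}\,|H(z,x')|\,e^{-|y|^2}dx\,dy\le e^{-c\nu^2},$$
where outside the complex ball we used $|H(z,x')|\le e^{|y|^2}$.

Since $\|I_Xv\|_\Phi\le C$, a second application of $(*)$ proves the assertion for $|y|\le c\nu$. For larger $|y|$, it follows from $|I_Xv(z)|\le Ce^{|y|^2}$. □

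## 3. Multiscale SVR method for entire functions

Fix $p\in[1,\infty]$ and put $R=\nu^4$. For a function $\phi$ on a set $E\subset\mathbb R^d$, define on level $k$
$$\|\phi\|_{k,E}=\Big\|\sup_{E\cap B(\cdot,\eta_k)}|\phi|\Big\|_{L^p(\mathbb R^d)},\qquad \phi^*(\xi)=\sup_{\xi'\in E}e^{-|\xi-\xi'|/(R\eta_k)}|\phi(\xi')|,$$
with $\sup\emptyset=0$. Then
$$\|\phi\|_{k,E}\le\|\phi\|_{k-1,E},\qquad\|\phi^*\|_{k,\mathbb R^d}\lesssim\|\phi\|_{k,E}.\tag{8}$$
For the second inequality, let $\eta_k=1$ and let $\phi^\sharp$ be the local supremum in the definition of the norm. The value $|\phi(\xi')|$ is at most the mean of $\phi^\sharp$ over $B(\xi',1)$. Hence $(\phi^*)^\sharp\le Ce^{-|\cdot|/R}*\phi^\sharp$, and Young's inequality applies.

Let
$$\kappa=\frac{1-\mu^2}{1+\mu^2},\qquad\text{so that}\qquad(1+\kappa)\mu^2=1-\kappa .$$
With constants $0<\sigma\le\kappa(1-\mu)/4$ and $0<a\le1$ to be chosen, put $t=e^{-a\nu^2}$. For entire $u$, define
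$$M_ku(\xi)=\sup_{z\in\mathbb C^d}|u(z)|\exp\Big(-\frac{(1+\kappa)|y|^2+\sigma|x-\xi|^2}{\eta_k^2}\Big),\qquad [u]_k=t\,\|M_ku\|_{k,\Omega}+\|u\|_{k,X_k}.$$

When $\eta_k=1$, we have $|u(\xi)|\le M_ku(\xi)\le\|u\|_\Phi$. Since $|\Phi(z-x_j)|=e^{(|y|^2-|x-x_j|^2)/2}$ and $\sigma\le\frac12$, we also have
$$M_k\Big(\sum_j\alpha_j\Phi(\cdot-x_j)\Big)(\xi)\le\sum_j|\alpha_j|\,e^{-\sigma|\xi-x_j|^2/2}.\tag{9}$$
Together with (4), this gives
$$M_k(Sg-S\tilde g)(\xi)\lesssim\Lambda\sum_ie^{-|\xi-x_i|/(C_0\nu)}|g(x_i)-\tilde g(x_i)|.$$
As $R/\nu=\nu^3$, it follows for large $\nu$ that
$$M_k(Sg-S\tilde g)(\xi)\le e^{-2\nu^2}(g-\tilde g)^*(\xi)\qquad\text{if }g=\tilde g\text{ on }X\cap B(\xi,R).\tag{10}$$

**Assumption 3.1.** One of the following holds.

- **(i)** Rule (H) is used, and $\mu\le\mu_0$.
- **(ii)** Rule (H) is used, $\Omega$ is a box, and every $X_k$ is a Cartesian product of univariate sets.
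- **(iii)** Rule (S) is used with $\lambda=e^{-2a\nu^2}$, and $p=\infty$.
- **(iv)** Rule (L) is used with $\lambda=e^{-2a\nu^2}$.

**Theorem 3.2.** *There is $\mu_0=\mu_0(d,\Omega,C_X)>0$ such that, under Assumptions 2.1 and 3.1, the following holds for suitable constants $a,\sigma,c,\nu_0>0$, which depend only on $d,\Omega,C_X,\mu$ and the case. Let $\nu\ge\nu_0$, let level $k-1$ be fine, and let $u$ be entire with $[u]_{k-1}<\infty$. If the rule produces $s\in W_k$ from the residual $u|_{X_k}+\zeta$, where $\zeta:X_k\to\mathbb R$ is arbitrary, then*
$$[u-s]_k\le e^{-c\nu^2}[u]_{k-1}+C_\nu\big\||\zeta|+\epsilon_k\big\|_{k,X_k}.\tag{11}$$

*Proof.* Rescale so that $\eta_k=1$ and $\eta_{k-1}=1/\mu$. Write $X=X_k$ and $M=M_k$. Put
$$\theta=\frac{\kappa c_1^2}{64},\qquad r=\begin{cases}c_1\nu&\text{in cases (i), (ii)},\\ \min(c_1,c(\theta))\,\nu&\text{in cases (iii), (iv)},\end{cases}\qquad\rho=\frac{c_1r}{2\mu}.$$
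We take $a=r^2/\nu^2$, so that $t=e^{-r^2}$ and $\lambda=t^2$. Note that $\kappa\rho^2\ge16\theta r^2$. Any admissible $\sigma$ will do, except in case (ii), where $\sigma$ is chosen in Step 4.

For $\xi\in\Omega$, define
$$A(\xi)=t\,M_{k-1}u(\xi)+\max_{X_{k-1}\cap B(\xi,\nu/\mu)}|u|,\qquad Z=(|\zeta|+\epsilon_k)^* .$$
By (8), applied on both levels, $\|A^*\|_{k,\Omega}\lesssim[u]_{k-1}$.

Fix $\xi_0\in\Omega$. We call a quantity *small* if it is
$$\lesssim e^{-c\nu^2}A^*(\xi_0)+C_\nu Z(\xi_0).$$
In case (iii), where $p=\infty$, the two functions on the right may be replaced by their suprema. By (8), it suffices to show that $tM(u-s)(\xi_0)$ is small, and that $|(u-s)(\xi_0)|$ is small when $\xi_0\in X$.

*Step 1: change of scale.* The definition of $M_{k-1}$ and Lemma 2.3 on level $k-1$ give, for $\xi\in\Omega$,
$$t|u(z)|\le A(\xi)\,e^{(1-\kappa)|y|^2+\sigma\mu^2|x-\xi|^2}\qquad\text{for all }z,\tag{12}$$
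$$t|u(z)|\le A(\xi)\,e^{-r^2/2}\qquad\text{for }|z-\xi|\le2\rho .\tag{13}$$
In cases (iii) and (iv), the lemma also gives
$$|u(\xi)|\le e^{\theta r^2}A(\xi).\tag{14}$$
The exponential in (12), multiplied by the weight in $M$, is at most $e^{-\sigma(1-\mu^2)|z-\xi|^2}$. Using (13) near $\xi_0$ and (12) elsewhere, we find
$$tMu(\xi_0)\le A(\xi_0)\max\big(e^{-r^2/2},\,e^{-4\sigma(1-\mu^2)\rho^2}\big).$$
So $tMu(\xi_0)$ is small.

*Step 2: Gaussian windows.* Let $G(z)=(\kappa/2\pi)^{d/2}e^{-\kappa z\cdot z/2}$, and put $u_w=u\,G(\cdot-w)$ for $w\in\mathbb R^d$. Let $\xi\in\Omega$ and $D=|w-\xi|$. We have
$$|G(z-w)|\le e^{\kappa(|y|^2-|x-w|^2)/2},\qquad\mu^2|x-\xi|^2\le\mu D^2+\frac{|x-w|^2}{1-\mu}.$$
Since $\sigma\le\kappa(1-\mu)/4$, estimate (12) yields
$$t|u_w(z)|\le A(\xi)\,e^{\sigma\mu D^2}\,e^{|y|^2-\kappa|z-w|^2/4}.\tag{15}$$

Suppose now that $D\le\rho$. If $|z-w|\le\rho$, then (13) gives
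$$t|u_w(z)|e^{-|y|^2}\le A(\xi)\,e^{-r^2/2-\kappa|z-w|^2/2}.$$
If $|z-w|>\rho$, then (15) and $\sigma\mu\le\kappa/16$ give
$$t|u_w(z)|e^{-|y|^2}\le A(\xi)\,e^{-\kappa\rho^2/8-\kappa|z-w|^2/16}.$$
By (1), therefore,
$$t\|u_w\|_\Phi\le Ce^{-2\theta r^2}A(\xi)\qquad\text{if }|w-\xi|\le\rho.\tag{16}$$

*Step 3: localization.* Let $E=\Omega\cap\overline{B(\xi_0,R)}$ and $E'=\{w:\operatorname{dist}(w,E)\le D_0\}$, where
$$D_0=2\nu\sqrt{(C_0+1)/\kappa}\ \text{ in cases (i), (ii)},\qquad D_0=\rho\ \text{ in cases (iii), (iv)}.$$
Then $|E'|\lesssim1$, $\#(X\cap E)\lesssim1$, and $A\le eA^*(\xi_0)$ on $E$. Define
$$v=\int_{E'}u_w\,dw=\chi u,\qquad\chi=\int_{E'}G(\cdot-w)\,dw .$$
By (15), $v\in\mathcal N_\Phi$. Moreover, $0\le\chi\le1$ on $\mathbb R^d$, and $1-\chi\le2^{d/2}e^{-\kappa D_0^2/4}$ on $E$.

By (3), $s=Sg'$ with $|g'-u|\le|\zeta|+\epsilon_k$ on $X$. Let $\tilde g=g'$ on $X\cap E$ and $\tilde g=v$ on $X\setminus E$. Put $\tilde s=S\tilde g$, with the same regularization parameter. Then
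$$V:=\|\tilde g-v\|_{\ell^1(X)}\lesssim e^{-\kappa D_0^2/4}\max_{X\cap E}|u|+Z(\xi_0).\tag{17}$$
On $X$ we have $|g'-\tilde g|\le|u|+|\zeta|+\epsilon_k$ and $|u|\le A/t\le e^{\nu^2}A$. Hence $M(s-\tilde s)(\xi_0)$ is small by (10). In view of Step 1, it remains to show that
$$tM\tilde s(\xi_0)\quad\text{and}\quad\|\tilde g-\tilde s\|_{\ell^\infty(X)}\quad\text{are small.}\tag{18}$$
The reduction to (18) is equally valid if $v$ is replaced by $0$ in the definition of $\tilde g$.

*Step 4: cases (i) and (ii).* Here $\tilde s=\tilde g$ on $X$, and
$$\tilde s=I_X(\tilde g-v)+\int_{E'}I_Xu_w\,dw .$$
By Lemma 2.2, $t\|I_X(\tilde g-v)\|_\Phi\le t\Lambda V$. This is small by (17), since $\kappa D_0^2/4=(C_0+1)\nu^2$ and $t|u|\le A$ on $\Omega$.

It remains to show that $tM(I_Xu_w)(\xi_0)$ is small, uniformly in $w\in E'$. Let $\xi$ be a point of $E$ nearest to $w$, and let $D=|w-\xi|$. If $D\le\rho$, the claim follows from (16), because $M(I_Xu_w)\le\|u_w\|_\Phi$.

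For $\mu\le\frac12$ we have $\kappa\ge\frac35$, while $\rho=c_1^2\nu/(2\mu)$. So there is $\mu_0=\mu_0(d,\Omega,C_X)$ such that $D_0\le\rho$ for $\mu\le\mu_0$. This settles case (i).

In case (ii), let $\rho<D\le D_0$, and put $\vartheta=(1-\mu^{1/4})\rho/\nu$. We must bound
$$J(z)=t\,|I_Xu_w(z)|\,e^{-(1+\kappa)|y|^2-\sigma|x-\xi_0|^2}.$$
If $|x-w|<\vartheta\nu$, then $|x-\xi_0|\ge\mu^{1/4}D$, since $|w-\xi_0|\ge D$. By (1) and (15),
$$J(z)\le CA(\xi)\,e^{\sigma\mu D^2-\sigma\sqrt\mu D^2}\le CA(\xi)\,e^{-\sigma(\sqrt\mu-\mu)\rho^2}.$$
If $|x-w|\ge\vartheta\nu$, then Lemma 2.4 and (15) give
$$J(z)\le A(\xi)\,e^{\sigma D_0^2-c_2\nu^2}.$$
The numbers $\vartheta$, $c_2$ and $D_0/\nu$ depend neither on $\sigma$ nor on $\nu$. We choose $\sigma$ so that $\sigma D_0^2\le c_2\nu^2/2$. Both bounds are then small.

*Step 5: cases (iii) and (iv).* Now $D_0=\rho$. From (14), (16) and (17),
$$t\|v\|_\Phi\lesssim e^{-2\theta r^2}A^*(\xi_0),\qquad V\lesssim e^{-3\theta r^2}A^*(\xi_0)+Z(\xi_0).\tag{19}$$
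In case (iv), comparison of the minimizer $\tilde s$ with $v$ gives
$$\|\tilde g-\tilde s\|_{\ell^2}^2+t^2\|\tilde s\|_\Phi^2\le V^2+t^2\|v\|_\Phi^2,$$
and (18) follows.

In case (iii), put $\Gamma=\|u+\zeta\|_{\ell^\infty(X)}$. By (14), $\Gamma\le e^{\theta r^2}\sup A+\sup Z$. If $\Gamma\le\epsilon_k$, then $s=0$ and $|u|\le|\zeta|+\epsilon_k$ on $X$, so Step 1 finishes the proof. Otherwise $|g'|\le2\Gamma$ and $\gamma_k=t^2/\Gamma$, and comparison with $v$ gives
$$\Gamma\|\tilde g-\tilde s\|_{\ell^1}+t^2\|\tilde s\|_\Phi^2\le\Gamma V+t^2\|v\|_\Phi^2.\tag{20}$$
If $t\|v\|_\Phi\le\Gamma$, then $\|\tilde g-\tilde s\|_{\ell^1}\le V+t\|v\|_\Phi$, and
$$t\|\tilde s\|_\Phi\le\sqrt{\Gamma V}+t\|v\|_\Phi\le e^{-2\theta r^2}\Gamma+e^{2\theta r^2}V+t\|v\|_\Phi .$$
Both quantities are small by (19).

If $\Gamma<t\|v\|_\Phi$, then $\Gamma$ itself is small, and we carry out Step 3 with $0$ in place of $v$. This gives $V\lesssim\Gamma$, so by (20) both quantities in (18) are $\lesssim\Gamma$. □

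## 4. Multiscale SVR method for rough functions and noisy data

Let $B^\beta_{p,\infty}(\Omega)$ be the space of restrictions to $\Omega$ of the Besov space on $\mathbb R^d$. It contains $W^{\beta,p}(\Omega)$. In particular, it contains $H^\beta(\Omega)$ for $p=2$, and the Hölder space of order $\beta$ for $p=\infty$.

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold with the constants of Theorem 3.2. Let $\nu\ge\nu_0$ and $q=e^{-c\nu^2}$. If $f^*\in B^\beta_{p,\infty}(\Omega)$ with $\beta>d/p$, then for every integer $0\le l<\beta$ and every $n\ge1$,*
$$\|f^*-f_n\|_{W^{l,p}(\Omega)}\le C'h_n^{-l}\sum_{k=1}^nq^{\,n-k}\Big(h_k^\beta\|f^*\|_{B^\beta_{p,\infty}(\Omega)}+\delta_k+\epsilon_k\Big).\tag{21}$$
*The constant $C'$ depends only on $d,\Omega,C_X,\mu,\nu,h_1,\beta$ and $p$.*

*Proof.* Constants in this proof may depend on all the listed quantities. Extend $f^*$ to $\mathbb R^d$ with comparable norm $\|f^*\|$. Choose a real Schwartz function $\psi$ whose convolution multiplier equals one on $B(0,\frac12)$ and is supported in $B(0,1)$. Put $\psi_h=h^{-d}\psi(\cdot/h)$ and $F_k=\psi_{h_k}*f^*$. The Littlewood–Paley description of Besov spaces and Bernstein's inequality [21] give
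$$\|F_k-F_{k-1}\|_{L^p}\le Ch_k^\beta\|f^*\|,\qquad\|f^*-F_k\|_{W^{l,p}}\le Ch_k^{\beta-l}\|f^*\|.\tag{22}$$
Also $F_k\to f^*$ uniformly, because $\beta>d/p$.

If $F\in L^p$ has spectrum in $B(0,1/h_j)$, then $F=\psi_{h_j/2}*F$. The Paley–Wiener estimate for $\psi$ gives
$$|F(z)|\le Ce^{2|y|/h_j}\tilde F(x),\qquad\tilde F=h_j^{-d}(1+|\cdot|/h_j)^{-d-1}*|F| .$$
Here $\|\tilde F\|_{L^p}\le C\|F\|_{L^p}$ and $\tilde F(x)\le(1+|x-x'|/h_j)^{d+1}\tilde F(x')$. Hence $M_jF\le C\tilde F$, and $|F(x)|$ is at most a constant times the $L^p$ mean of $\tilde F$ over $B(x,h_j)$. Consequently,
$$[F]_j\le C\|F\|_{L^p},\qquad\|F\|_{k,\mathbb R^d}\le C(h_k/h_j)^{d/p}\|F\|_{L^p}\quad(k\le j).$$
Apply these bounds to $F_j-F_{j-1}$, and sum the second over $j\ge k$. Since $\beta>d/p$, we obtain
$$[F_k-F_{k-1}]_k+\|f^*-F_{k-1}\|_{k,X_k}\le Ch_k^\beta\|f^*\|.\tag{23}$$

Put $u_k=F_k-f_k$, which is entire, and $D_k=h_k^\beta\|f^*\|+\delta_k+\epsilon_k$. On $X_k$,
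$$e_{k-1}=u_{k-1}+\zeta,\qquad\zeta=(f^*-F_{k-1})+(g^\delta-f^*).$$
Furthermore, $u_k=(u_{k-1}-s_k)+(F_k-F_{k-1})$. Let $k_0$ be the first fine level. Theorem 3.2 and (23) give
$$[u_k]_k\le q\,[u_{k-1}]_{k-1}+CD_k\qquad(k>k_0).$$

For $k\le k_0$, (3) and (4) bound the coefficients of $s_k$ by $C(\|e_{k-1}\|_{\ell^\infty(X_k)}+\epsilon_k)$. Induction over these finitely many levels gives $[u_k]_k\le C\sum_{j\le k}D_j$. Therefore
$$[u_n]_n\le C\sum_{k=1}^nq^{\,n-k}D_k\qquad\text{for all }n.$$
By Cauchy's estimate, $\|u_n\|_{W^{l,p}(\Omega)}\le Ch_n^{-l}[u_n]_n$. Since $f^*-f_n=(f^*-F_n)+u_n$, estimate (21) follows from (22). □

**Corollary 4.2.** *Let Assumptions 2.1 and 3.1 hold, with $\nu\ge\nu_0$.*

*(a) If $d/p<\beta<c\nu^2/\log(1/\mu)$ and $\delta_k,\epsilon_k\le\delta$ for all $k$, then*
$$\|f^*-f_n\|_{L^p(\Omega)}\le C'\big(h_n^\beta\|f^*\|_{B^\beta_{p,\infty}(\Omega)}+\delta\big).$$

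*(b) If $\delta_k=\epsilon_k=0$, then for every $f^*\in C(\Omega)$ we have $\sup_n\|f_n\|_{L^\infty(\Omega)}\le C'\|f^*\|_{L^\infty(\Omega)}$, and $f_n\to f^*$ uniformly on $\Omega$.*

*Proof.* In (a) we have $q<\mu^\beta$, and we sum the geometric series in (21). For (b), take $p=\infty$, and regard $f^*$ as a noisy observation of a smooth function $\tilde f$. Then (21) gives $\limsup_n\|f^*-f_n\|_{L^\infty}\le C'\|f^*-\tilde f\|_{L^\infty}$, which can be made arbitrarily small. The choice $\tilde f=0$ in (21) gives the uniform bound. □

The algorithm uses $O(h_n^{-d})$ samples in total. By the usual argument with bump functions placed between the sites, no method based on these samples has a better worst-case order than $h_n^\beta$.

In cases (i) and (ii), the proof of (b) also shows that the residuals stay bounded when $\delta_k,\epsilon_k\le\delta$. By induction and the remark after Lemma 2.2, Theorem 4.1 therefore applies to the SVR problem (2) with any *a priori* parameters such that $\sup_k\gamma_k(\|f^*\|_{L^\infty}+\delta)$ is below a threshold depending on $\nu$. This includes choices $\gamma_k=\gamma h_k^d$ of the form used in [1], with $\gamma$ small.

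## 5. Saturation of the multiscale method

For a polynomial target, exact data and $\epsilon_k=0$, Theorem 4.1 gives an error $O(e^{-c\nu^2n})$. We now show that, for small $\mu$, no choice of the corrections can improve on the form of this bound.

**Theorem 5.1.** *There are $\mu_1,\nu_1,C_2>0$, depending only on $d,\Omega,C_X$, with the following property. Let Assumption 2.1 hold with $\mu\le\mu_1$, $\nu\ge\nu_1$ and $\nu^2h_1\le r_0$. If $f^*\ne0$ is a polynomial of degree less than $\nu^2$, then every sequence $s_k\in W_k$ satisfies*
$$\limsup_{n\to\infty}\big\|f^*-(s_1+\dots+s_n)\big\|_{L^2(\Omega)}^{1/n}\ge e^{-C_2\nu^2}.$$
*In particular, an $L^2$ error $O(h_n^\beta)$ is impossible for $\beta>C_2\nu^2/\log(1/\mu)$, even for $f^*=1$.*

*Proof.* In this proof, take $p=2$, and use $\kappa=1$ and $\sigma=\frac12$ in the definition of $M_k$. All constants are then independent of $\mu$. Let $\alpha^{(k)}$ be the coefficient vector of $s_k$, and put
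$$a_k=h_k^{d/2}|\alpha^{(k)}|,\qquad e_k=f^*-s_1-\dots-s_k.$$
By (9) and the Cauchy–Schwarz inequality,
$$\|s_k\|_{L^2(\Omega)}\le\|M_ks_k\|_{k,\Omega}\lesssim a_k.\tag{24}$$
Let $m$ be the smallest even integer with $m\ge\nu^2$. We claim that
$$a_k\le e^{C\nu^2}\Big(\|e_k\|_{L^2(\Omega)}+\sum_{j<k}\mu^{m(k-j)}a_j\Big),\tag{25}$$
and that this also holds for $f^*=0$.

Rescale so that $\eta_k=1$. Write $\alpha=\alpha^{(k)}$ and $\mathcal D=(\nu^m/m!)\,\partial_1^m$. Apply (5) with $\omega_0=(T+\nu,0,\dots,0)$. Since $\nu^{2m}/m!\ge c$,
$$\Big|\sum_i\alpha_i\,\mathcal Ds_k(x_i)\Big|=\frac{\nu^m}{m!\,(2\pi)^{d/2}}\int\omega_1^m\,e^{-|\omega|^2/2}|\hat\alpha(\omega)|^2d\omega\ge e^{-C\nu^2}|\alpha|^2 .$$
Hence
$$h_k^{d/2}\|\mathcal Ds_k\|_{\ell^2(X_k)}\ge e^{-C\nu^2}a_k.\tag{26}$$

Fix $\xi\in X_k$ and $0<\vartheta\le\frac12$. For $j\le k$, we have $|s_j|\le e^{2\nu^2}M_js_j(\xi)$ on the complex ball about $\xi$ of radius $\nu\mu^{j-k}$. By Cauchy's estimate,
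$$|\mathcal Ds_j(\xi)|\le e^{2\nu^2}\mu^{m(k-j)}M_js_j(\xi).$$
In the same way, the Taylor polynomial $P$ of $e_k$ at $\xi$ of degree $2m-1$ satisfies
$$|e_k-P|\le2e^{2\nu^2}\vartheta^{2m}\sum_{j\le k}\mu^{m(k-j)}M_js_j(\xi)\qquad\text{on }B(\xi,\vartheta\nu).$$
This ball contains a cube $Q_\xi\subset\Omega$ of side $c_\Omega\vartheta\nu$. Since $\mathcal De_k(\xi)=\mathcal DP(\xi)$, Cauchy's estimate and (6) give
$$|\mathcal De_k(\xi)|\le(C/\vartheta)^m\Big(|Q_\xi|^{-1}\int_{Q_\xi}|e_k|^2\Big)^{1/2}+(C\vartheta)^m\sum_{j\le k}\mu^{m(k-j)}M_js_j(\xi).$$
Because $\mathcal Df^*=0$, we have $\mathcal Ds_k=-\mathcal De_k-\sum_{j<k}\mathcal Ds_j$. Take $\ell^2$ norms over $\xi\in X_k$. By separation, $h_k^{d/2}\|\phi\|_{\ell^2(X_k)}\le C\|\phi\|_{j,\Omega}$ for $j\le k$. So (24) and (26) yield
$$e^{-C\nu^2}a_k\lesssim(C/\vartheta)^m\|e_k\|_{L^2(\Omega)}+(C\vartheta)^ma_k+C^m\sum_{j<k}\mu^{m(k-j)}a_j .$$
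For a sufficiently small constant $\vartheta$, the middle term is absorbed by the left side. This proves (25).

We may assume that $e_n\to0$ in $L^2(\Omega)$, since otherwise the upper limit is at least one. Then $\|e_k\|_{L^2(\Omega)}\lesssim\sum_{j>k}a_j$ by (24). With $L=e^{C_3\nu^2}$ for a suitable constant $C_3$, estimate (25) becomes
$$a_k\le L\Big(\sum_{j>k}a_j+\sum_{j<k}\mu^{m(k-j)}a_j\Big).\tag{27}$$
Applying (25) to the zero target, with the earlier corrections set to zero, also gives $a_k\le L\|s_k\|_{L^2(\Omega)}$.

Put $b=1/(4L)$ and $\mu_1=e^{-2C_3-1}$. For $\mu\le\mu_1$ and large $\nu$, we have $\mu^m\le b^2$. Suppose that $\limsup_n\|e_n\|_{L^2}^{1/n}<b$. Since $s_k=e_{k-1}-e_k$, it follows that $a_kb^{-k}\to0$. As $f^*\ne0$, this sequence has a positive maximum, attained at some index $k$. Then $a_j\le b^{j-k}a_k$ for all $j$, and (27) gives
$$1\le2L\sum_{i\ge1}b^i\le\frac23 .$$
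This contradiction proves the theorem with $C_2=C_3+1$. □
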